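\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ours}{\textsc{MCBarrier}}
\newcommand{\mcgrad}{\textsc{MCGrad}}

\title{\ours: Variance-Normalized Multicalibration at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal rates for the variance-normalized multicalibration error, the metric on which the \mcgrad{} algorithm of Tax et al.\ is evaluated. Their guarantee carries a factor $C_T$ that blows up when the predictions in some group approach $0$ or $1$. We show that this is a property of the algorithm: its error can grow exponentially in the number of rounds, even when every round is solved exactly. We then introduce \ours, which keeps the recursion of \mcgrad{} but changes the link function and smooths the labels. Its guarantee has no factor $C_T$, and within $T$ rounds it reaches error $(1+o(1))\sqrt{\ln T/T}$ on every distribution. Earlier guarantees convert to $O(T^{-1/4})$. The new rate, including its leading constant, is optimal among deterministic predictors that use $T$ groups. From $n$ samples, a variant reaches population error $\tilde O((\ln|\cH|/n)^{1/4})$ on a class $\cH$ of groups, and we prove a lower bound that matches this up to logarithms.
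\end{abstract}

\section{Introduction}

A predictor is \emph{calibrated} if events to which it assigns probability $p$ occur a fraction $p$ of the time. \emph{Multicalibration} asks for the same property inside each of many overlapping groups~\cite{hkrr}. How much a given bias matters depends on the predictions: one percentage point is minor for a group with predicted rate $50\%$ and severe for a group with predicted rate $0.1\%$. The Multicalibration Error (MCE) of Guy et al.~\cite{guy} reflects this by dividing each group's deviation by its predicted standard deviation.

\mcgrad~\cite{tax} multicalibrates a model by repeatedly fitting boosted trees that take the current prediction as a feature. Its main guarantee bounds the normalized error of the $T$-th predictor by $\frac{2}{\sqrt3}C_T\sqrt{\phi_T+\epsilon_T}$. Here $\phi_T$ measures the change in the next round, $\epsilon_T$ is that round's optimization error, and $C_T^{-2}$ is the smallest average predicted variance of a group. Three gaps remain, also after the follow-up work~\cite{haimovich,ghln}. \textbf{First}, nothing controls $C_T$, which is large for the rare events that motivate the normalization. \textbf{Second}, the known $T^{-1/2}$ rates either assume bounded logits or do not normalize by the variance. Converting them to an unconditional normalized bound gives $T^{-1/4}$. \textbf{Third}, the population bound of~\cite{haimovich} has order $n^{-1/6}$ and excludes trees with hard splits on the score.

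In this paper, we address all three. We introduce \ours, in which a link derived from the logarithmic barrier replaces the sigmoid. It satisfies the bound of~\cite{tax} with an absolute constant in place of $C_T$, and it reaches error $(\sqrt{\ln T}+1)/\sqrt T$ using one weak learner per round (Section~\ref{sec:rounds}). A variant that selects weak learners at random reaches population error $\alpha$ from $\tilde O(\alpha^{-4}\ln|\cH|)$ samples, with a deterministic predictor built from $O(\alpha^{-2}\ln(1/\alpha))$ groups (Section~\ref{sec:sample}).

We then show that the sigmoid link admits no such guarantee, that the number of groups is asymptotically optimal, and that the number of samples is optimal up to logarithms (Section~\ref{sec:optimal}). Section~\ref{sec:related} discusses earlier work, and the appendices contain all proofs.

\section{Background on Normalized Multicalibration}\label{sec:background}

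Let $(X,Y)$ be a random pair in $\mathcal X\times\{0,1\}$. Its law is arbitrary and may be the empirical distribution of a dataset. A predictor is a deterministic map $f:\mathcal X\to[0,1]$. Let $\cH$ be a class of groups $h:\mathcal X\to\{0,1\}$, and let $\cG$ be the class of indicators of subintervals of $[0,1]$. We write $v(p)=p(1-p)$ and $\mu(F)=1/(1+e^{-F})$. All functions are measurable, and we often omit the argument $X$.

\begin{definition}[\cite{tax}]
Let $\Delta_{h,g}(f)=|\E[h\,g(f)(Y-f)]|$ and $\tau_h(f)=\sqrt{\E[h\,v(f)]}$. The \emph{normalized multicalibration error} is
\[
\alpha(f)=\sup_{h\in\cH,\ g\in\cG}\frac{\Delta_{h,g}(f)}{\tau_h(f)},
\]
where $0/0=0$ and $c/0=\infty$ for $c>0$.
\end{definition}

On a dataset of size $n$, with tied scores kept together, the MCE equals $\sqrt n\,\alpha(f)$ \cite[Proposition~A.1]{tax}.

\paragraph{The guarantee for \mcgrad.}
\mcgrad{} maintains a score $F_t$ and predicts $f_t=\mu(F_t)$. A round adds to $F_t$ a linear combination of weak learners $h\,g(f_t)$, fitted under the log loss, and multiplies the result by the best scalar. We call the round \emph{exact} if it finds the best linear combination. Proposition~B.2 of~\cite{tax} states that
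\begin{equation}\label{eq:source}
\alpha(f_T)\le\tfrac{2}{\sqrt3}\,C_T\sqrt{\phi_T+\epsilon_T},
\qquad C_T^2=\max_{h\in\cH}\frac1{\E[v(f_T)\mid h=1]}.
\end{equation}
Here $\phi_T=2\E|F_{T+1}-F_T|+\frac18\E(F_{T+1}-F_T)^2$, and $\epsilon_T$ is the excess loss of $F_{T+1}$ over the best linear combination.

\paragraph{What other guarantees imply.}
Squared-loss boosting gives $\Delta_{h,g}(f)\le\sqrt{\E[h]/T}$ within $T$ updates~\cite{ghln}. To bound $\alpha$, one can shrink $f$ to $\lambda+(1-2\lambda)f$. This adds at most $\lambda\E[h]$ to the deviations and ensures $\tau_h^2\ge\lambda\E[h]/2$. The resulting bound is $\sqrt{2/(\lambda T)}+\sqrt{2\lambda}$, which has order $T^{-1/4}$ for the best $\lambda$.

\section{\ours: An Optimal Algorithm for Normalized Multicalibration}

We consider the following task.
\begin{description}
\item[Given] a distribution or a sample from it, a class $\cH$, and a budget of $T$ rounds;
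\item[Return] a predictor $f$ with small $\alpha(f)$, however close the label probabilities are to $0$ or $1$.
\end{description}

The difficulty is that the log loss is too lenient with confident mistakes. A group of mass $m$ with label $1$ and prediction $p\approx0$ has squared normalized error about $m/p$, yet it contributes only $m\ln(1/p)$ to the loss. We therefore need a loss that charges about $1/p$ for such a mistake and still has a small total range of descent. We use the link
\[
\nu(F)=\mu(\operatorname{arsinh}F),\qquad
\nu^{-1}(p)=\frac12\Big(\frac1{1-p}-\frac1p\Big)=\frac{2p-1}{2v(p)},
\]
whose inverse is the derivative of the barrier $-\frac12\ln v(p)$. The matching loss is
\[
\ell(F,y)=\frac12\Big(\frac yp+\frac{1-y}{1-p}+\ln(4v(p))\Big)-1,
\qquad p=\nu(F),\quad y\in[0,1].
\]
Like the log loss, it has gradient $p-y$. For $\lambda\in[0,1/2)$, define the smoothed label $y^\lambda=\lambda+(1-2\lambda)y$ and the risk $\cR(F)=\E\,\ell(F(X),Y^\lambda)$. Let $\textsc{Rescale}(F)=\theta F$, where $\theta\in\mathbb R$ minimizes $\cR(\theta F)$.

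\begin{algorithm}[ht]
\caption{\ours}\label{alg:main}
\begin{algorithmic}
\Require a base predictor $f_{\rm base}$, a budget $T\ge2$, a smoothing level $\lambda$
\State $F_0=\textsc{Rescale}(\nu^{-1}(f_{\rm base}))$
\For{$t=0,1,\dots$}
\State $f_t=\nu(F_t)$
\State fit an ensemble $u_t$ on the features $(x,f_t(x))$ to reduce $\cR(F_t+u_t)$
\State $F_{t+1}=\textsc{Rescale}(F_t+u_t)$ and $\delta_t=\cR(F_t)-\cR(F_{t+1})$
\State \textbf{if} $\delta_t\le(\ln T)/(2T)$ \textbf{then return} $f_t$
\EndFor
\end{algorithmic}
\end{algorithm}

To keep expectations finite we take $\nu^{-1}(f_{\rm base})$ and each $u_t$ to be bounded. The sizes of these bounds enter no result. The minimizer $\theta$ exists whenever $\lambda>0$. For $\lambda=0$, our result holds with arbitrary rescaling factors.

\subsection{Reaching the Optimal Error in $T$ Rounds}\label{sec:rounds}

We measure the quality of a round against the best \emph{single} weak learner:
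\[
\epsilon_t=\cR(F_{t+1})-\inf_{h\in\cH,\ g\in\cG,\ \eta\in\mathbb R}\cR\big(F_t+\eta\,h\,g(f_t)\big).
\]
This is at most the gap to the best linear combination, which is the benchmark in~\eqref{eq:source}. One greedy step with an exact line search already gives $\epsilon_t\le0$. We define $\phi_t$ from the scores $F_t$ as before.

\begin{theorem}\label{thm:main}
For every distribution, class $\cH$ and base predictor, Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}
\item[(a)] For every $\lambda\in[0,1/2)$ and every round $t$,
\[
\alpha(f_t)\le\sqrt{2(\delta_t+\epsilon_t)}+\sqrt{\frac{\lambda}{1-\lambda}}.
\]
Moreover $2\delta_t\le\phi_t$, so $\lambda=0$ gives $\alpha(f_t)\le\sqrt{\phi_t+2\epsilon_t}$.
\item[(b)] For $\lambda=1/(T+1)$, the algorithm stops within $T$ rounds. If its last round has $\epsilon_t\le\epsilon$, where $\epsilon\ge0$, then its output satisfies
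\[
\alpha(f)\le\sqrt{\frac{\ln T}{T}+2\epsilon}+\frac1{\sqrt T}.
\]
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:conv}, rests on two observations. First, for steps $u$ of any size,
\begin{equation}\label{eq:key}
\ell(F+u,y)\le\ell(F,y)-u(y-p)+\tfrac12u^2v(p),\qquad p=\nu(F).
\end{equation}
The predicted variance thus replaces the smoothness constant $1/4$ of the log loss. Second, rescaling forces $\E[1/v(f_t)]\le1/v(\lambda)$, which bounds the bias from smoothing in all groups at once.

The proof also covers the smaller normalizer $\sqrt{\E[h\,g(f)\,v(f)]}$. Appendix~\ref{app:conv} further describes rounds that attain the rate in (b) and raise the log loss of the base predictor by at most $1/T$.

\subsection{Reusing One Sample without Overfitting}\label{sec:sample}

Now suppose that $\cH$ is finite and that we see only i.i.d.\ examples $Z_i=(X_i,Y_i)$, $i\le n$. We make two main changes so that all rounds can share them. Weak learners are selected by a softmax. In addition, a point whose score has been moved too much is \emph{frozen} and receives the prediction $1/2$. Freezing is cheap because it adds variance along with bias: a frozen set of mass $m$ adds at most $\sqrt m$ to the error.

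For an integer $M\ge4$, set
\[
\lambda=1/M,\qquad L=\ln M,\qquad T=\lceil L/\lambda\rceil,\qquad\beta=10^{-4}\lambda L^{-3/2}.
\]
A \emph{candidate} is a triple $j=(h,I,\eta)$. Here $h\in\cH$, the set $I$ is an interval of the grid $\{\lambda,2\lambda,\dots,1-\lambda\}$, and $\eta$ is either $0$ or $\pm2^i\sqrt\lambda$ for an integer $i\ge0$, with $|\eta|\le1/\lambda$. There are $K\le|\cH|M^3$ candidates.

\begin{algorithm}[ht]
\caption{\ours{} from a sample}\label{alg:sample}
\begin{algorithmic}
\Require examples $Z_1,\dots,Z_n$ and an integer $M\ge4$
\State $F_0\equiv0$ and $B_0\equiv0$
\For{$t=0,\dots,T-1$}
\State $A_t=\{x:B_t(x)\le L/\lambda^2\}$ \Comment{points that are not frozen}
\State $\bar f_t=$ the grid value nearest to $\nu(F_t)$ on $A_t$, and $1/2$ elsewhere
\State for each candidate $j=(h,I,\eta)$, let $u_{t,j}=\eta\,h\,\One_I(\bar f_t)\One_{A_t}$ and
\State \qquad $G_{t,j}(x,y)=\ell(F_t(x),y^\lambda)-\ell(F_t(x)+u_{t,j}(x),y^\lambda)-\lambda u_{t,j}(x)^2$
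\State draw $j_t$ with probability proportional to $\exp\big(\beta\sum_{i}G_{t,j}(Z_i)\big)$
\State $F_{t+1}=F_t+u_{t,j_t}$, clipped to $[\nu^{-1}(\lambda),\nu^{-1}(1-\lambda)]$
\State $B_{t+1}=B_t+u_{t,j_t}^2$
\EndFor
\Ensure $\bar f_t$ for one uniformly drawn $t\in\{0,\dots,T-1\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pop}
If $n\ge10^4M^2(\ln M)^{3/2}\ln(|\cH|M^3)$, then for every distribution the output $f$ of Algorithm~\ref{alg:sample} has population error
\[
\E\,\alpha(f)\le68/\sqrt M,
\]
where the expectation is over the sample and the draws made in training.
\end{theorem}

Expected error $\alpha\le1/2$ therefore takes $O(\alpha^{-4}\ln^{3/2}(1/\alpha)\ln(|\cH|/\alpha))$ samples. The output is a single deterministic predictor that uses $O(\alpha^{-2}\ln(1/\alpha))$ groups, and training takes $O(nKT)$ loss evaluations. Appendix~\ref{app:gen} gives the proof.

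\section{Optimality Analysis}\label{sec:optimal}

We answer three questions about these results. The proofs are in Appendix~\ref{app:lower}.

\paragraph{Q1. Could a better analysis remove $C_T$ for \mcgrad{} itself?}
It could not, even with smoothed labels.

\begin{theorem}\label{thm:logistic}
There are a distribution on a countable set, with $\Pr(Y=1\mid X)\in[1/8,7/8]$, and a class $\cH$ on which \mcgrad{} with exact rounds and $f_0\equiv1/2$ satisfies, for all $t\ge1$,
\[
\phi_t=O(t^32^{-t})\qquad\text{and}\qquad\alpha(f_t)\ge\tfrac1{18}(3/2)^{t/2}.
\]
For every $T$, the same holds for $t\le T$ on a finite dataset with finitely many groups. For every $\lambda\le1/8$, there is a distribution on which both bounds hold for training on $Y^\lambda$.
\end{theorem}

A vanishing prediction gap therefore does not imply a vanishing MCE under the sigmoid link. Under the link $\nu$ it does, by Theorem~\ref{thm:main}(a) with $\lambda=0$ and $\epsilon_t\le0$.

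\paragraph{Q2. Could another algorithm do better with $T$ groups?}
Neither the logarithm nor the leading constant can be improved.

\begin{theorem}\label{thm:size}
For all large $T$ there is a distribution on $\{0,1\}^{T+1}\times\{0,1\}$ with the following property. Let $\cH$ consist of the constant $1$ and the $T+1$ coordinates. Then every predictor that depends on at most $T$ coordinates has
\[
\alpha(f)^2\ge\frac{\ln T-5\ln\ln T-2}{T}.
\]
\end{theorem}

This covers every recursive tree ensemble that starts from a constant and makes at most $T$ splits on features, whatever its loss and however often it splits on its own predictions. Conversely, Algorithm~\ref{alg:main} with a constant base predictor and one weak learner per round uses at most $T$ groups, and $\epsilon$ can be made arbitrarily small. This gives the exact asymptotics.

\begin{corollary}
Let $\alpha^*(T)$ be the supremum, over distributions and classes $\cH$, of the infimum of $\alpha(f)$ over all functions $f$ of at most $T$ members of $\cH$. Then
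\[
\alpha^*(T)=(1+o(1))\sqrt{\frac{\ln T}{T}}.
\]
\end{corollary}

\paragraph{Q3. Could another algorithm use fewer samples?}
Unnormalized deviations can be driven to $\tilde O(n^{-1/2})$~\cite{nr}. For the normalized error, the exponent is $1/4$.

\begin{theorem}\label{thm:samples}
Let $1\le s\le10^{-4}n$ be an integer and $\mathcal X=\{1,\dots,2n\}$. Let $\cH$ consist of $\mathcal X$ and its nonempty subsets of size at most $s$. For every learner that uses $n$ samples, there is a distribution on which $\E\,\alpha(f)\ge\frac15(s/n)^{1/4}$.
\end{theorem}

This class has at most $(3n)^s$ groups. Take $s=\lfloor\ln k/\ln(3n)\rfloor$ and combine with Theorem~\ref{thm:pop}. For $3n\le k\le e^{n/10^4}$, the minimax error over classes of at most $k$ groups is then $(\ln k/n)^{1/4}$, up to powers of $\ln n$.

\section{Related Work}\label{sec:related}

\textbf{Multicalibration} is due to H\'ebert-Johnson et al.~\cite{hkrr}. Bounding the number of corrections by the descent of a loss is their argument, and it appears earlier in the regularity lemma of Trevisan, Tulsiani and Vadhan~\cite{ttv}. Haghtalab, Jordan and Zhao~\cite{hjz} obtain deviations that scale with $\sqrt{\E[h]}$, and Guy et al.~\cite{guy} normalize by the predicted variance.

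\textbf{Boosting with the prediction as a feature.} Jin et al.~\cite{jin} study a single round. The recursion and the rescaling step that we use come from Tax et al.~\cite{tax}. Haimovich et al.~\cite{haimovich} prove an $O(T^{-1/2})$ rate for the best round, which for the log loss requires bounded logits along the trajectory. Their population bound is $\tilde O((p/n)^{1/6})$ for $p$ weak learners that are Lipschitz in the score. It is stated for the Euclidean norm of the unnormalized deviations, so it is not directly comparable with ours. Globus-Harris and Livni Navon~\cite{ghln} prove the squared-loss guarantee quoted in Section~\ref{sec:background}. Ye and Li~\cite{ye} also study the convergence of multicalibration boosting.

\textbf{Sample complexity.} Collina et al.~\cite{collina} establish the rate $\tilde\Theta(\varepsilon^{-3})$ for multicalibration measured by expected calibration error. Noarov and Roth~\cite{nr} attain it with deterministic predictors, and they attain $\tilde O(\varepsilon^{-2})$ for finite families of bounded tests. Shrinking their predictor as in Section~\ref{sec:background} requires $\varepsilon\approx\alpha^4$, and hence about $\alpha^{-8}$ samples. Shrinking a randomized predictor with a $\sqrt{\E[h]}$-scaled guarantee, as in~\cite{hjz}, already suggests $\alpha^{-4}$. What we add is that this exponent is necessary, and that a deterministic predictor with the optimal order of groups attains it.

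\textbf{Techniques.} Pairing a proper loss with its canonical link is standard~\cite{rw}. The logarithmic barrier is known to give data-dependent regret bounds in online learning~\cite{weiluo}, and smoothed labels already appear in Platt scaling~\cite{platt}. The softmax in Algorithm~\ref{alg:sample} is the exponential mechanism~\cite{mt}. Using privacy to reuse a sample follows Dwork et al.~\cite{dwork} and, for multicalibration, \cite{hkrr}. Freezing adapts the per-example privacy filters of Feldman and Zrnic~\cite{fz}.

\section{Conclusion \& Limitations}

The factor $C_T$ in the guarantee for \mcgrad{} cannot be removed under the sigmoid link, and it disappears under the barrier link. The resulting algorithm attains the optimal error $(1+o(1))\sqrt{\ln T/T}$ for $T$ groups. Its sampled variant attains the optimal exponent in the sample size.

\paragraph{Limitations.}
First, Theorem~\ref{thm:size} concerns deterministic predictors and counts groups. It does not rule out faster convergence with rounds that fit unboundedly many trees. Second, Theorem~\ref{thm:pop} holds in expectation, and its algorithm enumerates a finite class. It matches the lower bound only up to logarithms, and only for large classes. Third, we report no experiments, and we have not optimized the constants in Algorithm~\ref{alg:sample}.

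\appendix

\section{Convergence Analysis}\label{app:conv}

We first establish the properties of the loss and of the rescaling step, and then bound the error.

\paragraph{Properties of the loss.}

\begin{lemma}\label{lem:loss}
Let $y\in[0,1]$. Then $\ell(0,y)=0$ and $\partial_F\ell(F,y)=\nu(F)-y$, so $\ell(\cdot,y)$ is convex and $1$-Lipschitz. If $0<y<1$, it tends to infinity as $|F|\to\infty$, and its minimum $\frac12\ln(4v(y))$ is attained at $\nu^{-1}(y)$. Inequality~\eqref{eq:key} holds for all $F,u\in\mathbb R$ and $y\in[0,1]$.
\end{lemma}

\begin{proof}
With $p=\nu(F)$,
\[
\frac{\partial\ell}{\partial p}=\frac{p-y}2\Big(\frac1{p^2}+\frac1{(1-p)^2}\Big),
\qquad
\frac{dF}{dp}=\frac12\Big(\frac1{p^2}+\frac1{(1-p)^2}\Big).
\]
This gives the derivative, from which all claims except~\eqref{eq:key} follow directly.

For~\eqref{eq:key}, let $q=\nu(F+u)$, $a=q/p$ and $b=(1-q)/(1-p)$. Since $\ln(ab)\le ab-1$,
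\[
\ell(F,q)-\ell(F+u,q)=\frac{a+b-2-\ln(ab)}2\ge\frac{(a-1)(1-b)}2=\frac{(q-p)^2}{2v(p)}.
\]
The map $y\mapsto\ell(F,y)$ is affine with slope $-F$. Hence
\begin{align*}
\ell(F+u,y)-\ell(F,y)&=\ell(F+u,q)-\ell(F,q)+u(q-y)\\
&\le-u(y-p)+u(q-p)-\frac{(q-p)^2}{2v(p)}
\le-u(y-p)+\tfrac12u^2v(p).\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:rescale}
Let $\lambda>0$, let $F$ be an output of \textsc{Rescale}, and let $f=\nu(F)$. Then $\cR(F)\le0$ and $\E[1/v(f)]\le1/v(\lambda)$.
\end{lemma}

\begin{proof}
The factor $\theta=0$ has risk $0$, which proves the first claim. The map $s\mapsto\cR(sF)$ is minimized at $s=1$, so $\E[F(f-Y^\lambda)]=0$. Expanding both sides verifies the identity
\[
(2p-1)(p-y)=(y-p)^2+v(y)-v(p).
\]
Since $2F=(2f-1)/v(f)$ and $v(Y^\lambda)=v(\lambda)$, we obtain
\[
0=\E[2F(f-Y^\lambda)]\ge v(\lambda)\,\E[1/v(f)]-1.\qedhere
\]
\end{proof}

\paragraph{The bound on the error.}

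\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Fix $h$ and $g$, and let
\[
w=h\,g(f_t),\qquad D=\E[w(Y^\lambda-f_t)],\qquad V=\E[w\,v(f_t)]\le\tau_h(f_t)^2.
\]
If $V=0$, then $w=0$ almost surely and the deviation is zero. Otherwise apply~\eqref{eq:key} with $u=(D/V)w$ and take expectations:
\[
\delta_t+\epsilon_t\ge\cR(F_t)-\cR\big(F_t+(D/V)w\big)\ge\frac{D^2}{2V}.
\]
Since $|Y-Y^\lambda|=\lambda$, we have $\Delta_{h,g}(f_t)\le|D|+\lambda\E[w]$. The last term vanishes if $\lambda=0$. Otherwise Cauchy--Schwarz and Lemma~\ref{lem:rescale} give
\[
\lambda\E[w]\le\lambda\sqrt{V\,\E[1/v(f_t)]}\le\sqrt{V\lambda/(1-\lambda)}.
\]
Dividing by $\sqrt V$ proves the bound. The Lipschitz property gives $\delta_t\le\E|F_{t+1}-F_t|\le\phi_t/2$.

(b) Lemma~\ref{lem:rescale} gives $\cR(F_0)\le0$. By Lemma~\ref{lem:loss}, every $F$ satisfies
\[
\cR(F)\ge\frac12\ln\frac{4T}{(T+1)^2}\ge-\frac12\ln T.
\]
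So $\delta_0,\dots,\delta_{T-1}$ cannot all exceed $(\ln T)/(2T)$. Apply (a) to the round in which the algorithm stops.
\end{proof}

\paragraph{Preserving the log loss.}
Let $\cH$ be finite and $\lambda=1/(T+1)$. Define
\[
r_0=\E[Y\mid f_{\rm base}],\qquad f_t=\lambda+(1-2\lambda)r_t,\qquad r_{t+1}=\E[Y\mid r_t,h_t],
\]
where $h_t$ is a group on which $f_t$ has the largest normalized error. The score $\nu^{-1}(f_{t+1})$ minimizes $\cR$ among all functions of $(f_t,h_t)$, and no score in this sequence is improved by rescaling. The proof above, applied to $h_t$ alone, therefore gives (b) with $\epsilon=0$ under the same stopping rule.

Conditional expectations also minimize the log loss, so the log loss of $r_t$ never exceeds that of $f_{\rm base}$. Finally, $f_t\ge(1-\lambda)r_t$ and $1-f_t\ge(1-\lambda)(1-r_t)$. Smoothing thus adds at most $-\ln(1-\lambda)\le1/T$ to the log loss.

\section{Generalization Analysis}\label{app:gen}

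We prove Theorem~\ref{thm:pop} by comparing two runs. Let $Z=(X,Y)$ be one more independent example. Consider two joint laws of $(Z_1,\dots,Z_n,Z,j_0,\dots,j_{T-1})$:
\begin{itemize}
\item Under $Q$, the algorithm is trained on $Z_1,\dots,Z_n$. This is the actual run, and $Z$ is independent of it.
\item Under $P$, it is trained on all $n+1$ examples, with the same parameters.
\end{itemize}
The functions $F_t,B_t,\bar f_t,u_{t,j},G_{t,j}$ are determined by the \emph{history} $(j_0,\dots,j_{t-1})$. Since $\ell$ is $1$-Lipschitz, $|u_{t,j}|\le1/\lambda$, and frozen points are never updated,
\begin{equation}\label{eq:basic}
|G_{t,j}|\le2|u_{t,j}|,\qquad B_T\le(L+1)/\lambda^2\le2L/\lambda^2.
\end{equation}

\paragraph{Progress on a training example.}

\begin{lemma}\label{lem:train}
If each candidate $j_t^*$ is a function of the history, then $\frac1T\sum_t\E_PG_{t,j_t^*}(Z)\le2\lambda$. Moreover, $\E_PB_T(X)\le2L/\lambda$.
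\end{lemma}

\begin{proof}
Suppose an index is drawn from $K$ choices with probability proportional to $e^{\beta S_j}$. Then $\beta\E S_j$ equals $\ln\sum_je^{\beta S_j}$ minus the entropy of the draw, so $\E S_j\ge\max_jS_j-(\ln K)/\beta$. Under $P$, the $n+1$ examples play symmetric roles. Since $n\ge(\ln K)/(\beta\lambda)$, it follows that
\[
\E_PG_{t,j_t}(Z)\ge\E_PG_{t,j_t^*}(Z)-\lambda.
\]
Clipping does not increase $\ell(\cdot,Y^\lambda)$, because the minimizer lies in the clipping range. Telescoping and Lemma~\ref{lem:loss} give
\[
\sum_tG_{t,j_t}(Z)+\lambda B_T(X)\le-\ell(F_T(X),Y^\lambda)\le L/2.
\]
Therefore
\[
\sum_t\E_PG_{t,j_t^*}(Z)+\lambda\E_PB_T(X)\le L/2+\lambda T\le2L.
\]
The first claim follows from $T\ge L/\lambda$. For the second, take candidates with $\eta=0$.
\end{proof}

\paragraph{Stability of the run.}
Let $\rho=dP/dQ$ and $\cE=\{|\rho-1|\le1/50\}$.

\begin{lemma}\label{lem:stable}
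We have $Q(\cE^c)\le\lambda^3$, $P(\cE^c)\le\lambda^3$, and $\E_Q[(\rho-1)^2\One_\cE]\le\lambda$.
\end{lemma}

\begin{proof}
Let $\mathcal F_t$ be generated by all $n+1$ examples and $j_0,\dots,j_{t-1}$. Put $\xi_t=\beta G_{t,j_t}(Z)$ and $m_t=\E_Q[e^{\xi_t}\mid\mathcal F_t]$. Then $\rho=\prod_te^{\xi_t}/m_t$. By~\eqref{eq:basic},
\[
\sum_t\xi_t^2\le4\beta^2B_T(X)\le\zeta^2,\qquad\text{where }\zeta=3\cdot10^{-4}/L.
\]
Let $k=\pm1/(4\zeta)$, so that $|k|\ge2$, and let $w_t=e^{\xi_t}-1$. Then $|w_t|\le2|\xi_t|$, $|w_t-\xi_t|\le\xi_t^2$ and $|kw_t|\le1/2$. Hence
\[
\ln(1+kw_t)\ge kw_t-k^2w_t^2\ge k\xi_t-5k^2\xi_t^2,
\]
which gives
\[
\rho^k\le e^{5/16}\prod_t\frac{1+kw_t}{m_t^k}.
\]
Each factor in the product is positive. Its conditional $Q$-mean is $(1+k(m_t-1))/m_t^k$, which is at most $1$ by the convexity of $m\mapsto m^k$. So $\E_Q\rho^k\le2$ for both signs of $k$, and by Jensen's inequality also $\E_Q\rho^2\le2$. Markov's inequality and Cauchy--Schwarz yield
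\[
Q(\cE^c)\le Q\big(|\ln\rho|>\tfrac1{100}\big)\le4e^{-|k|/100}\le4\lambda^8\le\lambda^7,
\qquad P(\cE^c)\le\sqrt{2\lambda^7}\le\lambda^3.
\]

For the last claim, note that $-\ln m_t\le1/m_t-1=\E_P[e^{-\xi_t}-1\mid\mathcal F_t]$. By Lemma~\ref{lem:train},
\[
\E_P\ln\rho\le\sum_t\E_P[\xi_t+e^{-\xi_t}-1]\le\E_P\sum_t\xi_t^2\le8\beta^2L/\lambda\le\lambda/3.
\]
The left side equals $\E_Q[\rho\ln\rho-\rho+1]$. This integrand is nonnegative, and on $\cE$ it is at least $(\rho-1)^2/3$.
\end{proof}

\paragraph{The bound on the population error.}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
Write $\E_Z$ for the population expectation with the history held fixed. Define the error on the points that are not frozen by
\[
a_t=\max_{h,I}\frac{|\E_Z[h\,\One_I(\bar f_t)\One_{A_t}(Y-\bar f_t)]|}{\tau_h(\bar f_t)}.
\]

\emph{Step 1: frozen points.} On $A_t^c$ we have $|Y-\bar f_t|=1/2=\sqrt{v(\bar f_t)}$. By Cauchy--Schwarz, these points contribute at most $\tau_h(\bar f_t)\sqrt{\E_Z\One_{A_t^c}}$ to any deviation on $h$. Lemma~\ref{lem:train} and Markov's inequality give $P(X\notin A_t)\le2\lambda$. By Lemma~\ref{lem:stable}, $Q(X\notin A_t)\le\frac{50}{49}\cdot2\lambda+\lambda^3\le4\lambda$. Thus
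\begin{equation}\label{eq:frozen}
\E_Q\,\alpha(\bar f_t)\le\E_Qa_t+2\sqrt\lambda.
\end{equation}

\emph{Step 2: a comparison candidate.} If $a_t<2\sqrt\lambda$, let $j_t^*$ be a candidate with $\eta=0$. Otherwise let $(h,I)$ attain $a_t$, and put $\tau=\tau_h(\bar f_t)\le1/2$. Since $v(\bar f_t)\ge\lambda/2$, we have $a_t\le\E_Z[h]/\tau\le2\tau/\lambda$, and so $\tau\ge\lambda^{3/2}$. There is therefore a candidate $j_t^*=(h,I,\eta)$ in which $\eta$ has the sign of the deviation and
\[
\frac{\sqrt\lambda}{2\tau}\le|\eta|\le\frac{\sqrt\lambda}{\tau}.
\]
Write $u=u_{t,j_t^*}$, $U=u\,(Y-\bar f_t)$ and $V=u^2v(\bar f_t)$. In both cases,
\begin{equation}\label{eq:UV}
\E_ZU\ge\tfrac12\sqrt\lambda\,a_t-\lambda,\qquad\E_ZV\le\lambda,\qquad|U|\le1/\lambda,\qquad V\le1/\lambda^2.
\end{equation}
Where $u\ne0$, we have $|\nu(F_t)-\bar f_t|\le\lambda/2$. Applying~\eqref{eq:key}, and then $2|u|\le1+u^2$ and $\lambda\le2v(\bar f_t)$, gives
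\begin{equation}\label{eq:score}
G_{t,j_t^*}(Z)\ge U-\tfrac32\lambda|u|-\tfrac12V-\tfrac54\lambda u^2\ge U-5V-\lambda.
\end{equation}

\emph{Step 3: the size of $U$.} Suppose $\eta\ne0$. For $y\in\{0,1\}$, we have $|y-p|\le(y-p)+4v(p)$ if $p\le1/2$, and $|y-p|\le(p-y)+4v(p)$ if $p>1/2$. Applying the definition of $a_t$ to these two intervals gives
\[
\E_Z\big[h\One_{A_t}|Y-\bar f_t|\big]\le2a_t\tau+4\tau^2.
\]
If $\tau\ge a_t$, it follows that $\E_ZU^2\le6\eta^2\tau^2\le6\lambda$. If $\tau<a_t$, it follows that $\E_Z|U|\le6|\eta|a_t\tau\le6\sqrt\lambda\,a_t$. The history determines which case applies.

\emph{Step 4: change of measure.} We split $\E_Q|(\rho-1)U|$ into three parts and apply Lemma~\ref{lem:stable} to each.
\begin{itemize}
\item On $\cE\cap\{\eta\ne0,\ \tau\ge a_t\}$, Cauchy--Schwarz bounds the contribution by $\sqrt6\,\lambda$.
\item On $\cE\cap\{\eta\ne0,\ \tau<a_t\}$, the contribution is at most $\frac6{50}\sqrt\lambda\,\E_Qa_t$.
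\item On $\cE^c$, it is at most $(P(\cE^c)+Q(\cE^c))/\lambda\le\lambda/2$.
\end{itemize}
Together with~\eqref{eq:UV}, this gives $\E_PU\ge\frac13\sqrt\lambda\,\E_Qa_t-4\lambda$. Also $\E_PV\le\frac{51}{50}\lambda+P(\cE^c)/\lambda^2\le3\lambda$. By~\eqref{eq:score},
\[
\E_PG_{t,j_t^*}(Z)\ge\tfrac13\sqrt\lambda\,\E_Qa_t-20\lambda.
\]
Averaging over $t$ and using Lemma~\ref{lem:train}, we get $\frac1T\sum_t\E_Qa_t\le66\sqrt\lambda$. Inequality~\eqref{eq:frozen} completes the proof.
\end{proof}

\section{Lower Bounds}\label{app:lower}

\paragraph{Divergence under the sigmoid link.}
The instance is a chain of blocks. The residuals of each block cancel against those of the preceding block until the latter has been fitted, so one new block is exposed per round. The additive fit on that block then makes a few points very overconfident.

\begin{proof}[Proof of Theorem~\ref{thm:logistic}]
Let $p_t=\mu((t+1)\ln3)$. Block $t\ge1$ consists of the following points, for $s,z\in\{\pm1\}$ and $0\le i\le t$:
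\[
\begin{array}{c|c|c}
\text{point}&\text{weight}&q=\Pr(Y=1\mid\text{point})\\\hline
c_t^{s,z}&2^{-t}&1/2+s/4+z/8\\
d_{t,i}^s&(4/3)\,2^{-t}&1/2+3s/8\\
b_t^s&2^{-t}/(6p_t-3)&1/2
\end{array}
\]
Probabilities are the weights divided by their total $W$, and $W\le\sum_{t\ge1}2^{-t}(5+\frac83(t+1))=13$. Let $\Gamma_1^s=\emptyset$, and let $\Gamma_t^s=\{c_{t-1}^{+,-s},c_{t-1}^{-,-s}\}$ for $t\ge2$. The class $\cH$ contains the whole space and, for every $t$, the following \emph{groups of stage $t$}:
\[
\Gamma_t^s\cup\{c_t^{s,+},c_t^{s,-}\},\qquad
\Gamma_t^s\cup\{d_{t,i}^s,b_t^s\},\qquad
\{b_t^+,b_t^-\}.
\]
We say that the first two kinds have sign $s$.

We claim that $f_t=q$ on blocks before $t$, that $f_t=1/2$ on blocks after $t$, and that on block $t$
\[
F_t(c_t^{s,z})=F_t(d_{t,i}^s)=s\ln3,\qquad F_t(b_t^s)=s(t+1)\ln3.
\]
Note that $\mu(s\ln3)=1/2+s/4$. The claim holds for $t=0$. Assume it for $t-1$, and let $\mathcal S$ be the span of the functions $h\,g(f_{t-1})$. We show that the stated $F_t$ is the unique minimizer of the log loss on $F_{t-1}+\mathcal S$.

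\emph{Feasibility.} Let $t\ge2$. The values that $f_{t-1}$ takes on block $t-1$ occur nowhere else. Each point of that block is the intersection of a level set of $f_{t-1}$ with a group:
\begin{itemize}
\item for $c_{t-1}^{s,z}$, use a group of stage $t$ and sign $-z$;
\item for $d_{t-1,i}^s$, use its own group of stage $t-1$;
\item the point $b_{t-1}^s$ is alone in its level set.
\end{itemize}
So $\mathcal S$ contains every function supported on block $t-1$. For every $t\ge1$, multiplying by $\One[f_{t-1}=1/2]$ removes $\Gamma_t^s$ from the groups of stage $t$. Adding each resulting group of sign $s$ with coefficient $s\ln3$ produces the stated values on block $t$.

\emph{Optimality.} By strict convexity, it suffices to show that $q-f_t$ is orthogonal to $\mathcal S$. This residual vanishes before block $t$, and $f_{t-1}$ is constant on all remaining blocks. It is therefore enough that the weighted residuals sum to zero on each group.
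\begin{itemize}
\item For the whole space and the groups $\{b_r^+,b_r^-\}$, this follows from the symmetry $(s,z)\mapsto(-s,-z)$.
\item On groups of stage $r<t$, and on $\Gamma_t^s$, the residual is zero.
\item At stage $t$, the residuals of $c_t^{s,+}$ and $c_t^{s,-}$ cancel. The points $d_{t,i}^s$ and $b_t^s$ contribute $s2^{-t}/6$ and $-s2^{-t}/6$.
\item At stage $r>t$, the two predictions on $\Gamma_r^s$ average to $1/2$, so $\Gamma_r^s$ contributes $-s2^{-r}/2$. The rest of each group of sign $s$ contributes $s2^{-r}/2$.
\end{itemize}
The score $F_{t-1}$ takes finitely many values and the whole space is a group, so $F_{t-1}\in\mathcal S$. All multiples of $F_t$ thus lie in $F_{t-1}+\mathcal S$, and rescaling changes nothing. This proves the claim.

Now take $h=\{b_t^+,b_t^-\}$ and $g=\One_{(1/2,1]}$. Then
\[
\Delta_{h,g}(f_t)=\frac{2^{-t}}{6W},\qquad\tau_h(f_t)^2\le\frac{2\cdot2^{-t}\,3^{-(t+1)}}{W}.
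\]
Hence $\alpha(f_t)^2\ge(3/2)^t/(24W)\ge(3/2)^t/18^2$. The difference $F_{t+1}-F_t$ has magnitude $O(t)$ and is supported on mass $O(t2^{-t})$, so $\phi_t=O(t^32^{-t})$.

Keeping only the first $T+1$ blocks and stages leaves the argument for $F_0,\dots,F_{T+1}$ unchanged. All weights and probabilities are rational, so the truncated distribution is that of a finite dataset. For smoothed labels, set $\Pr(Y=1\mid X)=(q-\lambda)/(1-2\lambda)$. The trajectory is then the same, and the label probability at $b_t^s$ is still $1/2$.
\end{proof}

\paragraph{The number of groups.}
Here the positive examples lie in disjoint groups of geometrically decreasing mass. Fitting the largest groups lowers the prediction on the remaining points, and the lower variance turns the next group into a violation.

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Let $\kappa=1/\ln T$ and $\gamma=(\ln T-5\ln\ln T)/T$. For $1\le i\le T+1$, give the unit vector $e_i$ label $1$ and mass $m_i=\kappa\gamma(1-\gamma)^{i-1}$. Give the origin label $0$ and the remaining mass $m_0\ge1-\kappa$.

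Let $f$ depend on at most $T$ coordinates, and write $a=\alpha(f)$. Since $(1-2\kappa)\gamma\ge\gamma-2/T$, it suffices to derive a contradiction from $a^2\le(1-2\kappa)\gamma$.

Let $p=f(0)$ and $J=\{i\ge1:f(e_i)=p\}$. The set $J$ is nonempty, because $f$ ignores some coordinate. For $i\in J$, the $i$-th group gives $m_i(1-p)\le a\sqrt{m_ip(1-p)}$, and hence
\begin{equation}\label{eq:single}
m_i(1-p)\le a^2p.
\end{equation}
The masses are geometric, so $m_J:=\sum_{i\in J}m_i\le\max_{i\in J}m_i/\gamma$. It follows that $m_J(1-p)\le(1-2\kappa)p$.

Next consider the constant group, with scale $\tau=\sqrt{\E v(f)}$. The intervals $[0,p)$ and $(p,1]$ capture only positive examples, so
\[
\sum_{i\ge1,\ i\notin J}m_i(1-f(e_i))\le2a\tau.
\]
Therefore $\tau^2\le p+2a\tau$, which gives $\tau\le\sqrt p+2a$. The interval $[p,p]$ now yields
\[
\kappa p\le m_0p-m_J(1-p)\le a\tau\le a\sqrt p+2a^2.
\]
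If $\sqrt p>2a/\kappa$, each of the last two terms is less than $\kappa p/2$, which is impossible. So $p\le4a^2/\kappa^2\le4\gamma/\kappa^2$, and this is at most $1/2$ for large $T$. By~\eqref{eq:single}, for any $i\in J$,
\[
\kappa\gamma(1-\gamma)^T\le m_i\le2a^2p\le8\gamma^2/\kappa^2.
\]
Thus $(1-\gamma)^T\le8(\ln T)^4/T$. But $T\gamma^2\to0$, so $(1-\gamma)^T=(1+o(1))(\ln T)^5/T$. This is a contradiction for large $T$.
\end{proof}

\paragraph{The number of samples.}
When positives are rare, calibration on the whole space forces most predictions to be small. The positives that the sample missed then form a group with very little predicted variance.

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
Let $X$ be uniform, let $J$ be a uniformly random subset of size $s$, and let $Y=\One_J(X)$. It suffices to bound the error on average over $J$. Write $a=\alpha(f)$, and assume $\E a<\infty$, since otherwise there is nothing to prove. Let $J'$ be the set of points of $J$ that are absent from the sample, and put
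\[
m=\frac s{2n},\qquad m'=\frac{|J'|}{2n},\qquad
\bar p=\frac1{2n}\sum_{x\in\mathcal X}f(x),\qquad w=\frac1{2n}\sum_{x\in J'}f(x).
\]
The groups $\mathcal X$ and $J'$, with the interval $[0,1]$, give $\bar p-m\le a\sqrt{\bar p}$ and $m'-w\le a\sqrt w$. The latter is trivial if $J'$ is empty. Hence
\begin{equation}\label{eq:two}
\sqrt{\bar p}\le\sqrt m+a,\qquad\sqrt{m'}\le\sqrt w+\sqrt{a\sqrt w}.
\end{equation}

Let $r=(s/n)^{1/4}\le1/10$ and $b=\sqrt m+\E a$. Condition on the sample and on the learner's randomness. Then $J'$ is a uniformly random subset, of a given size at most $s$, of the at least $n$ unseen points. So the conditional mean of $w$ is at most $r^4\bar p$. Jensen's inequality and~\eqref{eq:two} give $\E\sqrt w\le r^2b$. Since $m'\le m$, we also have
\[
\E\sqrt{m'}\ge\frac{\E m'}{\sqrt m}=\sqrt m\Big(1-\frac1{2n}\Big)^n\ge\frac{\sqrt m}2=\frac{r^2}{2\sqrt2}.
\]
Take expectations in the second inequality of~\eqref{eq:two} and apply Cauchy--Schwarz:
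\[
\frac{r^2}{2\sqrt2}\le r^2b+\sqrt{\E a\cdot r^2b}\le(r^2+r)\,b\le1.1\,rb.
\]
Thus $b\ge0.3r$. Since $\sqrt m\le r^2\le0.1r$, we conclude that $\E a\ge r/5$.
\end{proof}

\end{document}
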